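# THE COST OF POSITION-BLIND KEYS IN AVERAGING INDUCTION HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent construction builds an induction head on almost any attention layer whose keys ignore position, using a positional encoding whose dimension equals the sequence length $n$. We determine how far this cost can be lowered. The task is to output, at the last position, the average successor of the last token. We require accuracy on every input over a fixed dictionary of at least three tokens. Let the encoding have dimension $r\ge5$, let the ReLU network between the layers have depth $L$ and width $W\ge n^2$, and let the second layer be one head that copies tokens. Without a mask, the threshold is $rL\log W=\Theta(n)$. The lower bound allows arbitrary real weights and any number of first-layer heads, and the construction works for almost every first layer. With a causal mask, $r=2$ and a network of size independent of $n$ suffice, but the encoding needs $\Theta(n)$ bits. With one second-layer head, we prove that $q$-bit encodings require $r(q+\log n)=\Omega(n)$, masked or not, whatever the feed-forward map. This follows from a lower bound for one softmax head on top of any reversible memory.

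## 1 INTRODUCTION

An induction head finds earlier occurrences of the current token and returns what followed them (Elhage et al., 2021; Olsson et al., 2022). The usual circuit starts with a head that attends to the previous position. When keys can read position, a constant number of positional coordinates is enough for this (Sanford et al., 2024).

Anonymous (n.d.) show that the first layer need not be designed at all. After the positional block of its key matrix is set to zero, almost any choice of its other weights can be completed to an induction head. We call such a layer *position-blind*. Their completion needs a positional encoding of rank $n$ and an invertible value matrix, and they list both requirements as limitations.

It is not clear that these requirements matter. In exact arithmetic, one coordinate can hold the whole input, so counting bits proves nothing. The second layer can also attend by position and evaluate $n$ exponentials. We show that neither ability removes the cost.

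> With position-blind keys, the cost of the averaging induction head can be moved among positional dimension, feed-forward depth and precision, but it remains nearly linear in the sequence length.

**Contributions.** All results concern worst-case error at the last position. The lower bounds assume at least three tokens and any fixed error below that of the best constant output.

- For unmasked networks with real weights and $H$ second-layer heads whose values have size at most $M$, we prove $(rL+H)\log(nWHM)=\Omega(n)$ (Theorem 3.1).
- For a fixed dictionary and one copying head, we match this bound for almost every first layer, when $r\ge5$ and $W\ge n^2$ (Theorem 3.2). With one hidden layer of polynomial width, the optimal dimension is therefore $\Theta(n/\log n)$. Gaussian encodings, even with $r=1$, lose only a logarithmic factor if the attention weights are polynomially separated (Theorem 3.3).
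- Under a causal mask, two positional coordinates and a feed-forward network of constant size suffice (Theorem 3.4).
- With one final head, the encoding needs $\Omega(n)$ bits per position, up to $r\log n$, with or without a mask. A corresponding bound holds below that head for causal stacks of any depth that use token-only keys or linear attention without decay (Theorem 3.5).

### RELATED WORKS

Sanford et al. (2024) prove that one attention layer needs size $\Omega(n)$ for an induction task, with precision counted in the size. Kozachinskiy (2024) and Hsu (2026) prove lower bounds for real-valued transformers with one layer. Dooley et al. (2026) treat real-valued softmax transformers of any fixed depth. Their hard functions are non-explicit or use growing alphabets, and they note that their split VC bound gives nothing over a finite alphabet. Theorem 3.1 is a tight bound for two real-valued softmax layers and an explicit three-token task, under the restriction that first-layer keys ignore position.

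Mechanisms that carry position in the values go back to the pointer arithmetic described by Olsson et al. (2022). Guo et al. (2026) use position-dependent values to copy strings with small width, retrieving one position at a time. Our hard inputs require averaging over many positions. Urrutia et al. (2026) show that a purely symbolic head cannot implement their indexing function, and Dong et al. (2025) observe induction heads with frozen queries and keys. We are not aware of an earlier size trade-off for the networks studied here.

Several of our tools have known sources.

- Large homogeneous rectangles for semialgebraic relations are due to Alon et al. (2005). Linearizing quadratic logits, as in that approach, leads to dimension of order $r^2$. Lemma A.2 keeps the exponent linear in $r$ and also controls magnitudes. It uses a variant of a lemma of Goemans (see Radzik, 1992) and the sampling idea of Haussler & Welzl (1987).
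- Our decoders use digit extraction (Bartlett et al., 2019), sawtooth composition (Telgarsky, 2016), and the kernel proof of Kronecker's theorem (Bohr & Jessen, 1932). That random high-precision subset sums can be inverted efficiently goes back to Lagarias & Odlyzko (1985).
- Entropy arguments show that reversible automata need many states to remember their last symbol (Nayak, 1999). Theorem 3.5 shows that the obstruction survives a softmax head that reads all the states.

## 2 PRELIMINARIES AND PROBLEM SETUP

**Notations.** Logarithms are natural, $(x;p)$ is a stacked vector, and $t_+=\max(t,0)$. For bit strings, $|A|$ is the number of ones, $\bar A$ is the complement, and $d_H$ is Hamming distance. The letters $c_0,C$ denote positive absolute constants unless stated otherwise. We assume $n\ge3$.

**Induction Head.** The dictionary $\mathcal D\subset\mathbb R^d\setminus\{0\}$ is finite, with $V$ tokens and $\ell_\infty$ diameter $D$. For $X=(x_1,\dots,x_n)\in\mathcal D^n$, let $I=\{i<n:x_i=x_n\}$. Following Anonymous (n.d.), we consider inputs with $I\neq\emptyset$ and define
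$$\mathrm{IND}(X)=\frac1{|I|}\sum_{i\in I}x_{i+1}.$$
The *error* of a network is the largest $\ell_\infty$ distance between its output and $\mathrm{IND}(X)$. A constant output achieves error $D/2$.

**Position-Blind Attention.** The positional encoding is $R=[p_1\cdots p_n]\in\mathbb R^{r\times n}$, with $r\ge1$. A head is *position-blind* if $W_K=[W_K^*\ \ 0]$. Put $G=W_K^{*\top}W_Q$. The output at position $j$ is
$$W_V\sum_iS_{ij}(x_i;p_i),\qquad S_{ij}=\frac{w_{j,x_j}(x_i)}{\sum_{i'}w_{j,x_j}(x_{i'})},\qquad w_{j,x}(y)=e^{y^\top G(x;p_j)}. \tag{2.1}$$
The sums run over all positions for an *unmasked* head, and over positions up to $j$ for a *masked* head.

A statement holds for a *generic head* if it holds for every $W_K^*$ of full column rank, every invertible $W_V$, and every $W_Q$ outside a null set. This is the family considered by Anonymous (n.d.).

**Definition 2.1** (Position-Blind Network). The first layer consists of any number of position-blind heads. A feed-forward network FFN maps $x_j$, $p_j$ and the head outputs at $j$ to a vector $z_j$ of any dimension. It has $L\ge1$ hidden layers of at most $W$ ReLU units. Each preactivation, and $z_j$ itself, is affine in the input and the earlier layers. The network outputs
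$$\sum_{h=1}^H\sum_{j=1}^n\mathrm{Softmax}_j\big(\langle K_hz_j,Q_hz_n\rangle\big)\,U_hz_j\in\mathbb R^d .$$
The second layer is a *copying head* if $H=1$ and $U_1z_j=x_j$.

We say that a first layer and an FFN *realize* IND if, for every $\epsilon>0$, some copying head on top of them has error at most $\epsilon$. Theorem 3.2 of Anonymous (n.d.), read at the last position, has $r=n$, $L=1$ and $W=4n$. Unlike theirs, our FFN also sees $(x_j;p_j)$ through a residual connection. This makes the lower bounds more general, and our constructions use it.

**Hard Inputs.** Suppose $V\ge3$. Choose tokens $\mathsf b,\mathsf c$ and a coordinate $k$ with $\mathsf c_k-\mathsf b_k=D$, and let $\mathsf a$ be a third token. Put $\chi(z)=(z_k-\mathsf b_k)/D$ and $m=\lfloor(n-1)/2\rfloor$.

Given $A,B\in\{0,1\}^m$, write $m$ pairs of tokens. Pair $i$ starts with $\mathsf a$ if $A_i=1$ and ends with $\mathsf c$ if $B_i=1$. All other slots hold $\mathsf b$. Append $\mathsf a$, and prepend $\mathsf b$ if $n$ is even. Then
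$$\chi(\mathrm{IND}(X))=f(A,B):=\frac{\langle A,B\rangle}{|A|},\qquad 1-\frac{d_H(A,B)}{|A|}\le f(A,B)\le\frac{d_H(A,\bar B)}{|A|}. \tag{2.2}$$

## 3 METHOD

We first prove the lower bound for real weights and match it. We then turn to causal masks and multi-layer networks. Full proofs are in Appendix A.

### 3.1 A LOWER BOUND FOR ARBITRARY REAL WEIGHTS

**Theorem 3.1** (Dimension, Depth and Heads). Let $V\ge3$, $0<\gamma\le1/2$ and $M\ge1$. Suppose an unmasked position-blind network has error at most $(1/2-\gamma)D$, and its second-layer values always satisfy $\|U_hz_j\|_\infty\le MD$. Then
$$(rL+H)\log\frac{nWHM}{\gamma}\ \ge\ c_0\gamma^2n .$$

There is no assumption on precision or on the size of the logits. For a copying head, $M$ depends only on the dictionary.

*Proof Sketch.*

- **Step 1.** Fix the token counts. Each head output becomes an affine function of $2r$ real statistics, half from $A$ and half from $B$.
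- **Step 2.** Pass to a large rectangle of pairs $(A,B)$ on which no ReLU changes sign.
- **Step 3.** Shrink the rectangle until all values and logit differences are constant up to small *relative* error. Softmax is stable under such errors, however large the logits are.
- **Step 4.** Fix four more numbers per head. The output is now nearly constant.
- **Step 5.** Every large rectangle contains inputs with $f$ near $0$ and inputs with $f$ near $1$. □

**Remark 3.1** (Low-Rank Values). With one first-layer head, the statistics in Step 1 can be taken in the range of $W_V$. The theorem then holds with $\max(1,\operatorname{rank}W_V)$ in place of $r$, even when $R$ has full rank.

### 3.2 MATCHING CONSTRUCTIONS FOR ALMOST EVERY FIRST LAYER

**Theorem 3.2** (Designed Encodings). Let $r\ge5$, $L\ge1$ and $h=\lceil n/((r-4)L)\rceil$. For a generic unmasked head, some $R\in\mathbb R^{r\times n}$ and some FFN of depth $L$ and width at most $5nV^{3h}$ realize IND.

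*Proof Sketch.* Each of $r-4$ rows stores one block of the sequence as the digits of a real number. Each hidden layer removes up to $h$ digits, until position $j$ reaches the digit of its predecessor. □

**Corollary 3.2.1** (Tight Trade-Off). Fix a dictionary with $V\ge3$ and an error $\epsilon\in(0,D/2)$. There are $c_1,c_2>0$ such that the following holds for large $n$, $r\ge5$ and $W\ge n^2$. An unmasked position-blind network with a copying head and error at most $\epsilon$ exists if $rL\log W\ge c_2n$. None exists if $rL\log W<c_1n$.

Anonymous (n.d.) allow any encoding of full rank. At low rank, most encodings still work. Call a head *$\Delta$-separating* if, for all $j$ and $x$, the $V$ numbers $w_{j,x}(y)/\max_{y'}w_{j,x}(y')$ are pairwise at least $\Delta$ apart.

**Theorem 3.3** (Random Encodings). Let $n\ge n_0(V)$, $1\le r\le n$, $L\ge3$ and $0<\Delta\le1/2$. Fix a generic unmasked head, and draw $R$ with independent $N(0,1)$ entries. The following holds with probability at least $1-e^{-n}$. If the head is $\Delta$-separating, then IND is realized with an FFN of depth $L$ and
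$$\log W\le C_V\Big(\log n+\frac{n}{rL}\log\frac n\Delta\Big),$$
where $C_V$ depends only on $V$.

*Proof Sketch.* For each position we find a frequency at which the other tokens contribute almost an integer, except for the predecessor. Reducing modulo one then reveals the predecessor. □

When $\Delta\ge n^{-O(1)}$, polynomial width suffices at depth $O(n/r)$. At polynomial width, Theorem 3.1 requires depth $\Omega(n/(r\log n))$ for every encoding.

### 3.3 TWO COORDINATES SUFFICE UNDER A CAUSAL MASK

Theorem 3.1 fails for masked heads.

**Theorem 3.4** (Constant Size with a Mask). Let $r=2$. For a generic masked head there is a power of two $\beta<1$, independent of $n$, with the following property. Put $p_i=\beta^{n+1-i}e_1$ for odd $i$ and $p_i=\beta^{n+1-i}e_2$ for even $i$. Then IND is realized with an FFN of depth $3$ and width $O(V^2)$.

*Proof Sketch.* The mask discards all positions after $j$. The current token and its predecessor are then the leading terms of the two coordinates, so no digits need to be removed. □

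### 3.4 REVERSIBLE MEMORY AND MULTI-LAYER NETWORKS

The encoding in Theorem 3.4 uses $\Theta(n)$ bits. This is unavoidable, because a running sum cannot forget its earlier terms.

**Definition 3.1** (Reversible Summary). A *reversible summary* assigns states $\sigma_0,\dots,\sigma_n$ to each sequence over $\{\mathsf a,\mathsf b,\mathsf c\}$, with $\sigma_0$ constant. Given $j$ and $x_j$, each of $\sigma_{j-1}$ and $\sigma_j$ determines the other.

**Theorem 3.5** (Softmax over Reversible Memory). Let $V\ge3$ and $0<\gamma\le1/2$. Take a reversible summary in which each $\sigma_j$ has at most $N$ possible values. Let $\ell_j\in\mathbb R$ and $v_j\in\mathbb R^d$ be arbitrary functions of $(j,x_j,\sigma_j,x_n,\sigma_n)$. If $\sum_j\mathrm{Softmax}_j(\ell)\,v_j$ has error at most $(1/2-\gamma)D$ on the hard inputs, then
$$\log(nN)\ge c_0\gamma^2n .$$

Neither logits nor values are bounded here. Without reversibility, the summary $\sigma_j=(x_{j-1},x_j)$ would suffice.

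*Proof Sketch.* Inputs are paths in the graph of states. We refine the graph until the output lies on one side of the midpoint on all its paths. Reversibility forces adjacent tokens to be nearly unbiased given the state between them. We can therefore cut and reconnect paths to push $f$ near $0$ or near $1$. □

A *$q$-bit number* is a multiple of $2^{-q}$ of absolute value at most $2^q$.

**Corollary 3.5.1** (Precision). Let $V\ge3$. Error at most $(1/2-\gamma)D$ requires $r(q+\log n)=\Omega(\gamma^2n)$ in both settings below.

1. A position-blind network, masked or not, has $H=1$ and an encoding with $q$-bit entries. The FFN may be replaced by any function.
2. One softmax head reads a causal stack of any depth, with arbitrary position-wise maps between layers. Each lower head is either a softmax head whose key at $i$ depends only on the input token $x_i$, or a linear attention head without decay. The values of the former and the state increments of the latter comprise $r\ge1$ numbers per position in total, each of $q$ bits.

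**Remark 3.2** (Tightness). For a fixed dictionary, large $n$ and $\log n\le q\le n$, the first bound is attained under a mask. Take a head whose queries also ignore position. Cover the sequence by blocks of $\Theta(q)$ positions that overlap in one position. Give each block its own two rows as in Theorem 3.4, and let position $j$ use a block containing $j-1$ and $j$. This takes $O(n/q)$ rows of $q$-bit numbers.

## 4 CONCLUSION

For a generic unmasked position-blind head, one hidden layer of polynomial width and a copying head, full positional rank can be reduced by a factor of order $\log n$ and no further. Larger savings require a deeper or much wider FFN, or a causal mask. They also require more precision.

**Key Insights.**

- **Real weights do not remove the bottleneck.** One coordinate can store the sequence, but without a mask the network must pay to read it.
- **Forgetting matters.** A reversible memory needs linearly many bits for this task, even when a softmax head reads its whole history.

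**Limitations.** Our hard inputs have $\Theta(n)$ matches. The lower bounds do not cover random inputs, the variant that follows only the last match, readouts averaged over all positions, or a nonlinear map after the final attention. Theorem 3.1 assumes ReLU activations without normalization layers and depends logarithmically on the value bound. The constructions use very large weights, and we make no claim about training.

**Future Directions.** We do not know whether $M$ can be removed from Theorem 3.1, or whether the extra logarithm for Gaussian encodings is necessary.

## REFERENCES

N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 2005.

Anonymous. Induction head implementation across diverse transformer weight constructions. Manuscript, n.d.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

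H. Bohr and B. Jessen. One more proof of Kronecker's theorem. *J. London Math. Soc.*, 1932.

Y. Dong, L. Noci, M. Khodak, and M. Li. Is random attention sufficient for sequence modeling? Disentangling trainable components in the transformer. *arXiv:2506.01115*, 2025.

G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. VC dimension and expressivity of real-valued transformers. *arXiv:2609.31999*, 2026.

N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

A. Guo, T. Huang, C. Yang, and Z. Li. Copying under repetition: From prefix matching to position hashing. *arXiv:2610.26722*, 2026.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

D. Hsu. Lower bounds for one-layer transformers that compute parity. *arXiv:2605.12171*, 2026.

A. Kozachinskiy. Lower bounds on transformers with infinite precision. *arXiv:2412.20195*, 2024.

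J. Lagarias and A. Odlyzko. Solving low-density subset sum problems. *J. ACM*, 1985.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

C. Olsson et al. In-context learning and induction heads. *arXiv:2209.11895*, 2022.

T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

C. Sanford, D. Hsu, and M. Telgarsky. One-layer transformers fail to solve the induction heads task. *arXiv:2408.14332*, 2024.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

F. Urrutia, J. J. Alegría, C. Sanchez Macias, J. Salas, C. B. Calderon, and C. Rojas. Positional versus symbolic attention heads: Learning dynamics, RoPE geometry, and length generalization. *arXiv:2605.31558*, 2026.

# Appendix

## A PROOFS OF RESULTS IN SECTION 3

### A.1 PROOFS OF RESULTS IN SECTION 3.1

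We use the following sign-pattern bound (Matoušek, 2002, Theorem 6.2.1). For $T\ge k\ge2$, any $T$ polynomials of degree at most two on $\mathbb R^k$ have at most $(100T/k)^k$ sign vectors in $\{-,0,+\}^T$. In particular, $T\ge1$ such polynomials in at most $2r$ variables have at most $(100T)^{2r}$ sign vectors.

**Lemma A.1** (Few Scales). Let $P$ be a real polynomial of degree at most two on $\{0,1\}^{2m}$, and let $0<\eta\le1/2$. There are at most $(2m/\eta)^C$ thresholds with the following property. If $P(z)$ and $P(z')$ compare in the same way ($<$, $=$ or $>$) with every threshold, then $|P(z')-P(z)|\le\eta|P(z)|$.

*Proof.* Let $\phi(z)\in\{0,1\}^K$ list the multilinear monomials of degree at most two, so $K\le4m^2$. Sort the cube by increasing $|P|$. Mark each point whose vector $\phi$ is outside the span of the earlier vectors. At most $K$ points are marked.

Each $\phi(z)$ is a combination of marked vectors that come no later than $z$. By Cramer's rule, the coefficients are ratios of determinants of $0/1$ matrices, so they are at most $K!$ in absolute value. Since $P$ is linear in $\phi$,
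$$\mu\le|P(z)|\le K\cdot K!\,\mu,$$
where $\mu$ is the value of $|P|$ at the last of these marked points.

Take as thresholds $0$ and all $\pm\mu(1+\eta)^l$, where $\mu$ ranges over the marked values and $0\le l\le\lceil\log(K\cdot K!)/\log(1+\eta)\rceil$. Two values of $P$ that compare alike are both zero, or lie in one interval $\pm[\theta,(1+\eta)\theta]$. □

**Lemma A.2** (Rectangles with Small Relative Variation). Let $u,v:\mathbb R^m\to\mathbb R^r$ be linear. Let $P_1,\dots,P_t$ be polynomials of degree at most two in $(u(A),v(B))$, and let $0<\eta\le1/2$. Any nonempty $\mathcal A,\mathcal B\subseteq\{0,1\}^m$ have subsets $\mathcal A'\ni A_0$ and $\mathcal B'\ni B_0$, each of relative size at least $(2mrt/\eta)^{-Cr}$, such that
$$|P_i(A,B)-P_i(A_0,B_0)|\le\eta\,|P_i(A_0,B_0)|$$
for all $i\le t$, $A\in\mathcal A'$ and $B\in\mathcal B'$.

*Proof.* Put $\delta=1/(2r+4)$. Apply Lemma A.1 with accuracy $\eta\delta$ to each $P_i$, and let $T$ be the total number of thresholds. The *type* of $(A,B)$ is the list of its $T$ comparisons.

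Call $B,B'\in\mathcal B$ *far* if $(A,B)$ and $(A,B')$ have different types for more than a $\delta$ fraction of $A\in\mathcal A$. Draw $h=\lceil2m/\delta\rceil$ independent uniform elements of $\mathcal A$. They fail to distinguish a given far pair with probability at most $e^{-2m}$. There are at most $4^m$ pairs, so some sample distinguishes every far pair. Group the elements of $\mathcal B$ by their types against this sample. There are at most $(100hT)^{2r}$ groups. Let $\mathcal B_1$ be the largest. It contains no far pair.

Choose $B_0,\dots,B_k\in\mathcal B_1$, with $k\le r$, whose images form a simplex of maximum volume in the affine hull of $v(\mathcal B_1)$. Every $B\in\mathcal B_1$ satisfies
$$v(B)=\sum_l\lambda_lv(B_l),\qquad\sum_l\lambda_l=1,\qquad|\lambda_l|\le1,$$
because replacing vertex $l$ by $v(B)$ multiplies the volume by $|\lambda_l|$.

Call $A$ *good* if $(A,B_0),\dots,(A,B_k)$ share a type, and $(A,B)$ has that type for at least half of the $B\in\mathcal B_1$. By a union bound and Markov's inequality, the fraction of $A$ that are not good is at most $r\delta+2\delta=1/2$. Let $\mathcal A'$ consist of the good $A$ with the most common shared type. Fix $A_0\in\mathcal A'$, and let $\mathcal B'$ consist of the $B\in\mathcal B_1$ for which $(A_0,B)$ has that type. Both sets have relative size at least $\frac12(100hT)^{-2r}$, as required.

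Fix $P=P_i$ and write $P^0=P(A_0,B_0)$. The difference $P(A,B)-P(A_0,B)$ is affine in $v(B)$, since the terms quadratic in $v(B)$ cancel. Hence
$$P(A,B)-P^0=\sum_l\lambda_l\big[P(A,B_l)-P(A_0,B_l)\big]+\big[P(A_0,B)-P^0\big].$$
For $(A,B)\in\mathcal A'\times\mathcal B'$, every pair on the right has the type of $(A_0,B_0)$. So the right side is at most $(2r+3)\eta\delta|P^0|\le\eta|P^0|$ in absolute value. □

**Proof of Theorem 3.1.** We may assume $r\le n$, since otherwise the bound is immediate.

*Step 1.* Start with the rectangle $|A|=|B|=\lceil m/2\rceil$. Each side has density at least $1/(m+1)$, and the token counts are constant on it. Let $u(A)$ and $v(B)$ be the sums of $p_i$ over the positions holding $\mathsf a$ and $\mathsf c$, omitting the last position. The sum over positions holding $\mathsf b$ is a constant minus $u(A)+v(B)$.

The denominators in (2.1) now depend only on $j$ and $x_j$. Hence, for each position $j$ and token $x\in\{\mathsf a,\mathsf b,\mathsf c\}$, there is an affine function of $s=(u(A),v(B))$ that equals the FFN input at $j$ whenever $x_j=x$. Let $z_{j,x}(s)$ be the FFN applied to this function.

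*Step 2.* Treat the hidden layers in order. Once the signs in the earlier layers are fixed, the at most $3nW$ preactivations of the next layer, over all $(j,x)$, are affine in $s$. Lemma A.2 with accuracy $1/2$ fixes their signs on a subrectangle. After $L$ rounds, every $z_{j,x}$ agrees with an affine function of $s$ on the rectangle.

*Step 3.* Put $\eta=\gamma/(9nHM)$. For each second-layer head, the logits $\ell_{j,x}=\langle K_hz_{j,x},Q_hz_{n,\mathsf a}\rangle$ are quadratic in $s$. The scalar values $y_{j,x}=(U_hz_{j,x})_k/D$ are affine in $s$, where $k$ is the coordinate that defines $\chi$. Apply Lemma A.2 once, with accuracy $\eta$, to all values and all within-head logit differences. A tilde denotes evaluation at the reference point $(A_0,B_0)$.

Fix a head and an input in the rectangle, and abbreviate $\ell_j=\ell_{j,x_j}$ and $y_j=y_{j,x_j}$. Since $|y_j|\le M$, we have $|\tilde y_j|\le2M$ and $|y_j-\tilde y_j|\le2M\eta$. Let $j^*$ maximize $\tilde\ell_j$, and put $g_j=\ell_{j^*}-\ell_j$. Then $\tilde g_j\ge0$ and $|g_j-\tilde g_j|\le\eta\tilde g_j$, so
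$$|e^{-g_j}-e^{-\tilde g_j}|\le\eta\,\tilde g_je^{-\tilde g_j/2}\le\eta .$$
Both $\sum_je^{-g_j}$ and $\sum_je^{-\tilde g_j}$ are at least one. The two softmax vectors therefore differ by at most $2n\eta$ in $\ell_1$. Thus the scalar output of the head is within $4nM\eta$ of
$$F(A,B)=\frac{\sum_je^{\tilde\ell_{j,x_j}}\,\tilde y_{j,x_j}}{\sum_je^{\tilde\ell_{j,x_j}}}.$$

*Step 4.* Split the positions into those controlled by $B$ and the rest. Let $b_1(B)$ and $a_1(A)$ be the logarithms of the two parts of the denominator of $F$. Let $b_2(B),a_2(A)\in[-2M,2M]$ be the corresponding weighted averages of values. Then
$$F=b_2+\frac{a_2-b_2}{1+e^{b_1-a_1}} .$$
Each of $a_1,b_1$ lies within $\log n$ of one of the $3n$ numbers $\tilde\ell_{j,x}$. By pigeonhole, we can confine each of the four quantities to an interval of length $\eta$, at a cost of $(nM/\eta)^C$ in density on each side. Then $F$ varies by at most $3M\eta$.

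Do this for every head. On the final rectangle $\mathcal A\times\mathcal B$, the quantity $\chi(\text{output})$ varies by at most $H(8n+3)M\eta\le\gamma$. Both sides have density at least $e^{-\kappa}$, where
$$\kappa\le C(rL+H)\log(nWHM/\gamma).$$

*Step 5.* By the error assumption, $f$ varies by at most $2(1/2-\gamma)+\gamma=1-\gamma$ on this rectangle.

Let $g$ be the Hamming distance to $\mathcal A$ on the uniform cube. McDiarmid's inequality bounds each tail of $g-\mathbb Eg$ at level $t$ by $e^{-2t^2/m}$. Since $g=0$ on $\mathcal A$, we get $\mathbb Eg\le\sqrt{m\kappa/2}$. The upper tail then gives $\min_{\mathcal B}g\le\sqrt{2m\kappa}$. The same holds for the set of complements of elements of $\mathcal B$.

By (2.2), the rectangle contains a pair with $f\ge1-\sqrt{8\kappa/m}$ and a pair with $f\le\sqrt{8\kappa/m}$. Hence $\kappa\ge\gamma^2m/32$, which proves the theorem. □

### A.2 PROOFS OF RESULTS IN SECTION 3.2

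A continuous piecewise linear function $\varphi:\mathbb R\to\mathbb R$ with breakpoints $\theta_1,\dots,\theta_K$ is a linear combination of $1$, $(\pm\xi)_+$ and the $(\xi-\theta_i)_+$. For $\lambda>0$, the map $(y,\lambda)\mapsto(\lambda\varphi(y/\lambda),\lambda)$ is therefore computed by one layer of $K+3$ units without biases.

**Proof of Theorem 3.2.**

*The encoding.* Let $\beta>0$ be small. The first four coordinates of $p_i$ are
$$1,\qquad\beta\,\mathbb 1_{i=n},\qquad\beta i/n,\qquad\beta i^2/n^2 .$$
Split the positions into at most $r-4$ consecutive blocks of length at most $Lh$. Each block gets one further row, equal to $\beta,\beta^2,\dots$ on the block and zero elsewhere. Unused rows are zero.

*The digits.* Fix a position $j\ge2$. Put $\lambda=S_{nj}>0$ and
$$\rho_i=S_{ij}/\lambda=\exp\big((x_i-x_n)^\top G(x_j;p_j)\big).$$
Over all inputs, the $\rho_i$ lie in a set of at most $V^3$ *digits*, which depends on $j$.

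The matrices $\delta(x;e_1)^\top$, for nonzero $\delta\in\mathcal D-\mathcal D$ and $x\in\mathcal D$, are nonzero and distinct. The map $W_Q\mapsto G$ is linear and onto. So for almost every $W_Q$, the numbers $\delta^\top G(x;e_1)$ are nonzero and distinct.

As $\beta\to0$, every $p_j$ tends to $e_1$. Hence there is $\Delta\in(0,1]$ such that, for all small $\beta$ and all $j$, the digits are at most $1/\Delta$ and pairwise at least $\Delta$ apart. Moreover, $\rho_i=1$ exactly when $x_i=x_n$. Take $\beta\le\Delta^2/4$ as well.

*The decoder.* Apply $W_V^{-1}$ to the head output. The second positional row gives $\beta\lambda$. The row of the block containing $j-1$ gives $\lambda\xi$, where $\xi=\sum_k\beta^k\rho_{(k)}$ and $\rho_{(1)},\rho_{(2)},\dots$ are the digits of that block.

Numerical order on such sums agrees with lexicographic order on their digits. Indeed, a first difference at index $k$ contributes at least $\beta^k\Delta$, while later indices contribute at most $2\beta^{k+1}/\Delta$. Thus, for $h'\le h$, the possible prefixes of length $h'$ occupy at most $V^{3h}$ disjoint intervals.

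Deleting the first $h'$ digits is affine on each interval. It extends to a continuous piecewise linear map with at most $2V^{3h}$ breakpoints. After $L-1$ such maps, with $h'=0$ allowed, $\rho_{j-1}$ is among the first $h$ digits. One more map with the same bound on breakpoints returns $\mathbb 1_{\rho_{j-1}\ne1}$. So $L$ layers without biases, of width $2V^{3h}+3$, compute
$$\mu_j=\lambda\,\mathbb 1_{x_{j-1}\ne x_n}.$$
For $j=1$, use a circuit that outputs $\mu_1=S_{n1}$.

*Combining positions.* Run these $n$ circuits in parallel. At position $i$, subtract $\Lambda(i-j)^2$ from every first-layer preactivation of circuit $j$. This quantity is affine in $p_i$. There are finitely many inputs, so for large $\Lambda$ all circuits with $j\ne i$ vanish. The sum of the circuits is then $\mu_i$.

Finally, $\mu_j=0$ exactly when $j-1\in I$, and $\mu_j>0$ otherwise. Put $z_j=(x_j;1;\mu_j)$. The copying head with logits $-\Lambda'\mu_j$ converges to IND as $\Lambda'\to\infty$. □

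**Proof of Corollary 3.2.1.** The lower bound is Theorem 3.1 with $H=1$ and constant $M,\gamma$. For the upper bound, take $c_2=60\log V$. Since $h\le1+5n/(rL)$, we get $V^{3h}\le V^3W^{1/4}$. Hence $5nV^{3h}\le5V^3W^{3/4}\le W$ for large $n$. □

The next two constructions end with the standard matching step.

**Lemma A.3** (Matching). Put $x_0=0$. An FFN with output $z_j=(x_j;1;x_{j-1};\|x_{j-1}\|_2^2)$ realizes IND.

*Proof.* Use the logits
$$\Lambda\big(2\langle x_n,x_{j-1}\rangle-\|x_{j-1}\|_2^2\big)=\Lambda\big(\|x_n\|_2^2-\|x_n-x_{j-1}\|_2^2\big).$$
Since $0\notin\mathcal D$, they are maximal exactly when $j-1\in I$. Let $\Lambda\to\infty$. □

**Proof of Theorem 3.3.**

*Step 1: recovering the counts.* For a vector $\nu$ of token counts with sum $n$, put $F_\nu(g)=\log\sum_y\nu_ye^{\langle y,g\rangle}$. After applying $W_V^{-1}$, the token part of the head output is $\nabla F_\nu(G(x_j;p_j))$.

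If $\nabla F_\nu\equiv\nabla F_{\nu'}$, then $F_\nu=F_{\nu'}$, since both equal $\log n$ at zero. Linear independence of exponentials gives $\nu=\nu'$. By analyticity, $\nu\mapsto\nabla F_\nu(g)$ is injective for all $g$ outside a null set. The map $W_Q\mapsto G(x;p_j)$ is onto, because $x\ne0$. By Fubini's theorem, for almost every $W_Q$, almost surely all vectors $G(x;p_j)$ avoid this null set.

Call $(j,x_j,\nu)$ the *label* of position $j$. There are at most $nV(n+1)^V$ labels. The $p_j$ are almost surely distinct, so labels correspond bijectively to the triples $(p_j,x_j,\nabla F_\nu(G(x_j;p_j)))$. Some linear functional separates these finitely many triples. Three ReLU units per label then compute the label indicators.

*Step 2: a frequency that isolates the predecessor.* Fix $j\ge2$ and $x\in\mathcal D$, and condition on $p_j$. Let $w$ be $w_{j,x}$ scaled to have maximum one. Put
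$$\eta=\frac{\Delta}{8n},\qquad K=\lceil(n/\Delta)^5\rceil,\qquad\sigma=(2K+1)^{-2nV/r},\qquad T=K/\sigma .$$
For an integer array $k=(k_{iy})_{i\ne j,\,y\in\mathcal D}$ with entries in $[-K,K]$, define $\zeta_i=\sum_yk_{iy}w(y)$. The vector $\sum_{i\ne j}\zeta_ip_i$ has law $N(0,\|\zeta\|_2^2I_r)$. Its norm is below $\sigma\|\zeta\|_2$ with probability at most $\sigma^r$.

Take a union bound over $k$, $j$ and $x$. For large $n$, with probability at least $1-e^{-n}$, all entries of $R$ are at most $n$ in absolute value and
$$\Big\|\sum_{i\ne j}\zeta_ip_i\Big\|_2\ge\sigma\|\zeta\|_2\qquad\text{for all }k,j,x. \tag{A.1}$$

Fix such an $R$. For $t\in\mathbb R^r$, define
$$\theta_{iy}(t)=w(y)\big(\langle t,p_i\rangle-\tfrac12\mathbb 1_{i=j-1}\big),\qquad\Psi(t)=\prod_{i\ne j,\,y}\cos^{2K}(\pi\theta_{iy}(t)).$$
By the binomial theorem, $\Psi=\sum_ka_ke^{2\pi\mathrm i\langle k,\theta\rangle}$, where $a_k\ge0$, $\sum_ka_k=1$ and $a_0\ge(2K+1)^{-nV}$. For $t\sim N(0,T^2I_r)$,
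$$\mathbb E\Psi(t)=\sum_ka_k\cos(\pi\zeta_{j-1})\exp\Big(-2\pi^2T^2\Big\|\sum_{i\ne j}\zeta_ip_i\Big\|_2^2\Big).$$
The terms with $|\zeta_{j-1}|\le1/2$ are nonnegative. In every other term, (A.1) bounds the exponential by $e^{-K^2}$. Therefore $\mathbb E\Psi\ge a_0-e^{-K^2}$.

Also $\Psi\le1$ and $\Pr(\|t\|_\infty>TK)\le2re^{-K^2/2}$. For large $n$, some $t$ thus has $\|t\|_\infty\le TK$ and $\Psi(t)\ge a_0/2$. If any $\theta_{iy}(t)$ were at distance at least $\eta$ from $\mathbb Z$, we would have $\Psi(t)\le e^{-\pi^2K\eta^2}$. This is less than $a_0/2$ for $n\ge n_0(V)$, since $K\eta^2\ge(n/\Delta)^3/64$. So every $\theta_{iy}(t)$ is within $\eta$ of an integer.

Summing $\theta_{i,x_i}(t)$ over $i\ne j$ shows that $\xi=\langle t,\sum_{i\ne j}w(x_i)p_i\rangle$ satisfies
$$\big|\operatorname{dist}(\xi,\mathbb Z)-w(x_{j-1})/2\big|\le\Delta/8 . \tag{A.2}$$
The numbers $w(y)/2$ are $\Delta/2$ apart, so $\operatorname{dist}(\xi,\mathbb Z)$ determines $x_{j-1}$. Moreover $|\xi|\le\Xi:=TKn^3$, and $\log\Xi\le CV(n/r)\log(n/\Delta)$.

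*Step 3: the network.* For a fixed label, the denominator in (2.1) and the term $i=j$ are known. So $\xi$ is affine in the head output. Put $J=\lceil\Xi^{1/(L-2)}\rceil$. Applying the maps $\operatorname{dist}(\cdot,J^l\mathbb Z)$ for $l=L-3,\dots,0$ gives $\operatorname{dist}(\xi,\mathbb Z)$. Each map has $O(J)$ breakpoints on the relevant range, so this takes $L-2$ layers of width $O(J)$.

By (A.2), layer $L-1$ can compute the indicators of $x_{j-1}=y$ using trapezoids with values in $[0,1]$. Run this circuit for every label with $j\ge2$. Layer $L$ combines each token indicator $\iota$ with its label indicator $\iota'$ through $(\iota+\iota'-1)_+$. A linear readout gives $x_{j-1}$ and $\|x_{j-1}\|_2^2$, and gives zero for $j=1$. Lemma A.3 applies. The width is $O(nV(n+1)^V(J+V))$, which is the stated bound since $L-2\ge L/3$. □

### A.3 PROOFS OF RESULTS IN SECTION 3.3

**Proof of Theorem 3.4.** Put $w_x(y)=\exp(y^\top G(x;0))$. Since $0\notin\mathcal D$, for almost every $W_Q$ each $w_x$ is injective on $\mathcal D$. We have $w_{j,x}(y)=w_x(y)+O(\beta)$, where implied constants depend only on $\mathcal D$ and $G$.

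Apply $W_V^{-1}$ at position $j$, and let $Z$ be the denominator in (2.1). For $j\ge2$, summing geometric series shows that the two positional coordinates are
$$y_+=\frac{\beta^{n+1-j}}Z\big(w_{x_j}(x_j)+O(\beta)\big),\qquad y_-=\frac{\beta^{n+2-j}}Z\big(w_{x_j}(x_{j-1})+O(\beta)\big).$$
For $j=1$, we have $y_+>0=y_-$. For small $\beta$, $y_+$ is always the larger coordinate.

Given $x_j=x$, the ratio $y_-/(\beta y_+)$ is within $O(\beta)$ of one of $V+1$ distinct numbers. These are $w_x(x_{j-1})/w_x(x)$ for $j\ge2$, and $0$ for $j=1$. Fix $\beta$ so small that the $V$ midpoints $\vartheta$ between consecutive numbers strictly separate the cases, for every $x$.

The first layer computes the maximum and minimum of the two coordinates, and the indicators of $x_j=x$. The second clips each $\Lambda(y_--\beta\vartheta y_+)$ to $[0,1]$. There are finitely many inputs, so for large $\Lambda$ these are exact comparison bits whenever $x_j=x$. The third layer takes their conjunctions with the indicator of $x_j=x$. Both $x_{j-1}$ and $\|x_{j-1}\|_2^2$ are linear combinations of these $V^2$ conjunctions, with value zero at $j=1$. Lemma A.3 completes the proof. □

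### A.4 PROOFS OF RESULTS IN SECTION 3.4

A *reversible graph* is a layered graph with one source, one sink and $n$ layers of edges labelled by tokens. Each vertex has at most one incoming and one outgoing edge with any given label. Its source-to-sink paths spell hard inputs, and we identify them with pairs $(A,B)$.

**Lemma A.4** (Reconnecting Paths). If a reversible graph has at least $e^{-\kappa}4^m$ paths, then it has a path with $d_H(A,B)\le\sqrt{2m\kappa}$ and a path with $d_H(A,\bar B)\le\sqrt{2m\kappa}$.

*Proof.* Choose a path uniformly. Let $\omega_i$ be its vertex between the two tokens of pair $i$, and put
$$\alpha_i=\Pr(A_i=1\mid\omega_i),\qquad\beta_i=\Pr(B_i=1\mid\omega_i).$$
The vertex $\omega_i$ is determined by the tokens before it, and also by the tokens after it. The chain rule for Shannon entropy, applied in each direction, gives
$$2m\log2-\kappa\le m\log2+\sum_i\mathrm{Ent}(B_i\mid\omega_i),\qquad 2m\log2-\kappa\le m\log2+\sum_i\mathrm{Ent}(A_i\mid\omega_i).$$
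By Pinsker's inequality, a bit with mean $\alpha$ has entropy at most $\log2-2(\alpha-\frac12)^2$. By Cauchy–Schwarz, both $\sum_i\mathbb E|\alpha_i-\frac12|$ and $\sum_i\mathbb E|\beta_i-\frac12|$ are then at most $\sqrt{m\kappa/2}$.

Cut every path at all its vertices $\omega_i$. At each such vertex, match the arriving pieces to the leaving pieces so that $A_i\ne B_i$ in only an $|\alpha_i-\beta_i|$ fraction of the matches. The pieces join into source-to-sink paths, possibly with repetitions. Their average value of $d_H(A,B)$ is
$$\sum_i\mathbb E|\alpha_i-\beta_i|\le\sqrt{2m\kappa}.$$
Matching opposite bits instead replaces $\beta_i$ by $1-\beta_i$ and gives the second path. □

**Proof of Theorem 3.5.**

*Step 1: the graph.* Add the running number of $\mathsf a$'s to the summary. It remains reversible. Fix the most common final state among hard inputs with $|A|\ge m/2$. The hard inputs with this final state are the paths of a reversible graph, and they all have $|A|\ge m/2$. They have density at least $1/(2(n+1)N)$, and the graph has $E\le2n(n+1)N$ edges.

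Since $x_n$ and $\sigma_n$ are now fixed,
$$\Phi=\sum_je^{\ell_j}\big(\chi(v_j)-\tfrac12\big)$$
is a sum of real weights $\phi(e)$ over the edges of the path. Its sign is that of $\chi(\text{output})-\frac12$.

*Step 2: removing rare edges.* Let $P$ be the current number of paths. Repeatedly delete any edge that lies on fewer than $P/(2E)$ surviving paths. At least half of the paths survive. A uniform surviving path uses each surviving edge with probability at least $1/(2E)$.

*Step 3: fixing the sign.* The uniform surviving path is a Markov chain. Let $\psi(\omega)$ be the expected weight of the part of the path after vertex $\omega$. For an edge $e$ from $\omega$ to $\omega'$, put $g(e)=\phi(e)+\psi(\omega')-\psi(\omega)$. Then $\Phi=\psi(\text{source})+\sum_jg(e_j)$, and the $g(e_j)$ are martingale differences. Hence
$$\tau^2:=\mathbb E\Phi^2=\psi(\text{source})^2+\sum_e\Pr(e)\,g(e)^2 .$$
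If $\tau=0$, then $\Phi$ vanishes on all surviving paths, and we go to Step 4.

Otherwise, Step 2 gives $|g(e)|\le\sqrt{2E}\,\tau$, so $|\Phi|\le(n+1)\sqrt{2E}\,\tau$. It follows that
$$\Pr\big(|\Phi|\ge\tau/2\big)\ge\frac{3}{8E(n+1)^2}.$$
Round each $g(e)$ to the nearest multiple of $\tau/(4n)$. The rounded total of a path takes $O(n^2\sqrt E)$ values. Fix the most common total among paths with $|\Phi|\ge\tau/2$. Any two paths with this total have values of $\Phi$ within $\tau/4$ of each other. So $\Phi$ has the same sign on all of them.

Add the running rounded total to each vertex, and use the fixed total at the sink. The new graph is reversible, because an incoming label determines the old edge and hence the previous total. Its paths are exactly those just selected.

*Step 4: a path with the wrong answer.* We now have a reversible graph on which $\Phi\ge0$ throughout or $\Phi\le0$ throughout. Its paths have density at least $e^{-\kappa}$, with $\kappa\le C\log(nN)$.

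By Lemma A.4 and (2.2), it has a path with $f\ge1-\sqrt{8\kappa/m}$ and a path with $f\le\sqrt{8\kappa/m}$. On one of them, the error is at least $(\frac12-\sqrt{8\kappa/m})D$. Therefore $\kappa\ge\gamma^2m/8$. □

**Proof of Corollary 3.5.1.** For the first setting, let $\sigma_j$ record, for each of the three tokens, its count and the sum of its positional vectors up to position $j$. Subtraction reverses each update. By (2.1), the FFN input at $j$ is a function of $(j,x_j,\sigma_j,\sigma_n)$, with or without a mask. So the final logits and values have the form required by Theorem 3.5.

For the second setting, let $\sigma_j$ record the token counts, the per-token value sums of every lower softmax head, and the states of all linear attention heads, including any normalizers. Given $j$, $x_j$ and $\sigma_{j-1}$, we compute $\sigma_j$ layer by layer. Given $j$, $x_j$ and $\sigma_j$, we can recompute every hidden state at position $j$, again starting from the lowest layer. This gives all increments made at $j$, and subtracting them gives $\sigma_{j-1}$. So the summary is reversible, and the final head has the required form.

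A sum of at most $n$ numbers of $q$ bits takes at most $2n4^q+1$ values. In both settings, therefore, $\log(nN)=O(r(q+\log n))$. Theorem 3.5 gives the claim. □
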